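\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{reparameterization}{Reparameterization}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inv}{^{-1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Orders of Identification in Low-Dimensional Factor Models with Three or More Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how slowly an identified factor model may have to be estimated.
The model has a known number of factors, $m$, uncorrelated errors, and no restrictions beyond a normalization.
Rates are local to a fixed parameter value, and optimality refers to normal data.
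With one or two factors, identification implies the rate $n^{-1/2}$.
For any $m$, we show that if the loading matrix contains two disjoint nonsingular $m\times m$ submatrices, then each parameter has optimal rate $n^{-1/2}$, has optimal rate $n^{-1/4}$, or is not locally identified.
With at most four factors, every locally identified model has one of these two rates, whatever its loadings, and we give necessary and sufficient conditions for each.
Four cannot be replaced by five: there is a globally identified five-factor model with optimal rate $n^{-1/6}$.
With $14s$ factors, the optimal rate can be $n^{-1/2^{s+1}}$.
\end{abstract}

\section{Introduction}

A low-dimensional factor model explains the covariances among a fixed number of observed variables by a smaller number of latent ones.
Applied work typically argues that the model is identified and then reports standard errors that shrink like $n^{-1/2}$.
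The second step needs more than the first, because it needs the Jacobian of the moments to have full rank.

In the models studied by \citet{Cox2022}, the two requirements coincide.
With one factor, or with two factors of which one has three nonzero loadings, Cox replaces all parameters but one by variances and covariances, $\pi$.
The remaining parameter is identified exactly when a certain vector $s(\pi)$ is nonzero.
The derivative of the moments with respect to that parameter is nonzero under exactly the same condition.
A fixed parameter value is therefore either unidentified or estimable at the rate $n^{-1/2}$, and anything in between requires a drifting sequence.
This paper asks whether the coincidence survives with more factors.
Can an identified factor model force a slower rate, and if so, which rates are possible?

We say that a parameter is identified with order $\kappa$ if moving the covariance matrix by $\eta$ can move the parameter by about $\eta^{1/\kappa}$, and no further.
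Its optimal rate is then $n^{-1/(2\kappa)}$.
Our main result concerns models with any number of factors in which two disjoint sets of $m$ variables each have linearly independent loadings.
Near any such parameter value, a change of coordinates reduces the identification problem to monomials of degree at most two.
Consequently, each parameter has order one, has order two, or is not locally identified.
For the error variances, systems of linear equations decide among the three cases.

We then drop the condition on the loadings.
Order two first appears with three factors.
It remains the worst order of a locally identified model with four factors.
Order three first appears with five factors, and from there the worst order grows at least exponentially.
Table \ref{table} summarizes the results.

\begin{table}[t]
\centering
\caption{Orders of Locally Identified Factor Models}\label{table}
\medskip
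\begin{tabular}{lll}
\hline\hline
Model & Order & Optimal rate\\
\hline
$m=1,2$ & always 1 & $n^{-1/2}$\\
$m=3,4$ & 1 or 2; both occur & $n^{-1/2}$ or $n^{-1/4}$\\
Any $m$, two disjoint anchor sets & 1 or 2 & $n^{-1/2}$ or $n^{-1/4}$\\
$m\ge5$ & 3 occurs & $n^{-1/6}$\\
$m\ge14s$ & $2^s$ occurs & $n^{-1/2^{s+1}}$\\
\hline
\end{tabular}

\smallskip
{\footnotesize\emph{Note:} An anchor set is a set of $m$ variables with linearly independent loadings.}
\end{table}

\citet{AR1956} prove identification when two disjoint anchor sets remain after any one variable is deleted.
They show that this row-deletion condition is necessary with one or two factors, and they give the Jacobian condition for local identification.
\citet{WW1939} exhibit a three-factor model of six variables with two solutions.
\citet{Shapiro1985} and \citet{BtB1997} settle identification for almost all parameter values.
The values that matter here are those that the generic results leave out, where the Jacobian is singular.

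Singular points of factor models are studied algebraically by \citet{DSS2007} and \citet{Drton2009}.
The closest recent work is \citet{Drton2025}.
They compute learning coefficients at generic points of each submodel with fewer factors, and they classify the singularities of the one-factor model.
Our normal form covers any number of factors and every parameter value with two disjoint anchor sets.
Unlike them, we do not allow the number of factors to be overstated.

Identification without a full-rank Jacobian goes back to \citet{Sargan1983}.
\citet{RCBR2000}, \citet{DR2013}, and \citet{DH2018} derive limit theory when the order of identification is given.
We determine which orders the factor model can have.
We know of no earlier bound on the order for a class of models that allows three or more factors and a singular Jacobian.

\citet{TVX2022} encode systems of polynomial equations as low-rank-plus-diagonal decompositions.
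Their work suggests that large factor models can be badly behaved, and our exponential example borrows one of their devices.
Our main result shows that two disjoint anchor sets exclude high orders, however large the model is.

Section 2 defines the order of identification and connects it to rates.
Section 3 treats models with two disjoint anchor sets.
Sections 4, 5, and 6 treat three factors, four factors, and five or more factors.
Section 7 closes with open questions.
The Appendix contains the proofs.

\section{The Model and the Order of Identification}

We observe $p$-vectors $W_i=\Lambda f_i+\epsilon_i$ for $i\in\{1,\dots,n\}$, where $f_i$ has dimension $m<p$.
All variables have mean zero, and $f_i$ is uncorrelated with $\epsilon_i$.
The covariance matrix of $f_i$, $\Sigma$, is positive definite.
That of $\epsilon_i$ is $\Phi=\diag(\phi_1,\dots,\phi_p)$, with every $\phi_j>0$.
Following \citet{Cox2022}, we normalize the first $m$ rows of $\Lambda$ to be $I_m$ and impose nothing else.
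Let $\gamma$ collect the free parameters.
The covariance matrix of $W_i$ is
\[
\Omega(\gamma)=\Gamma(\gamma)+\Phi,\qquad \Gamma(\gamma)=\Lambda\Sigma\Lambda'.
\]

Fix a value $\gamma_0$, and write $\Omega_0=\Omega(\gamma_0)$ and $\Gamma_0=\Gamma(\gamma_0)$.
From now on, $\Lambda$ and $\Sigma$ denote the values at $\gamma_0$, $\lambda_j'$ is the $j$th row of $\Lambda$, and $K=\Sigma\inv$.
For a set of variables $S$, $\Lambda_S$ consists of the corresponding rows.
Changing the basis of the factors leaves $\Gamma_0$ unchanged, so we use whichever basis is convenient.
We write $x\asymp y$ if each is at most a constant multiple of the other near the point under discussion.
Constants may depend on $\gamma_0$.

\begin{definition}\label{def}
Let $r$ be analytic near $\gamma_0$.
For a closed ball $B$ centered at $\gamma_0$, let
\[
\mu_B(\eta)=\max\{\|r(\gamma)-r(\gamma_0)\|:\gamma\in B,\ \|\Omega(\gamma)-\Omega_0\|\le\eta\}.
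\]
We say that $r$ is locally identified if $\mu_B(0)=0$ for some $B$.
It has order $\kappa$ if, for every sufficiently small $B$, $\mu_B(\eta)\asymp\eta^{1/\kappa}$ as $\eta\downarrow0$.
We apply the same terms to the model when $r(\gamma)=\gamma$.
The model is globally identified if $\Omega(\gamma)=\Omega_0$ implies $\gamma=\gamma_0$.
\end{definition}

The following standard result explains why the order matters.
Let $\hat\gamma_n$ minimize the GMM objective $n\bar g_n(\gamma)'\widehat V_n\inv\bar g_n(\gamma)$ over $B$, where $\bar g_n(\gamma)=\mathrm{vech}(n\inv\sum_iW_iW_i'-\Omega(\gamma))$ and $\widehat V_n$ is positive definite.

\begin{proposition}\label{rates}
Suppose $r$ has order $\kappa$ and $B$ is sufficiently small.

(a) Let the true values $\gamma_n\in B$ satisfy $\Omega(\gamma_n)-\Omega_0=O(n^{-1/2})$.
If $\sqrt n\,\bar g_n(\gamma_n)$, $\widehat V_n$, and $\widehat V_n\inv$ are $O_p(1)$, then $r(\hat\gamma_n)-r(\gamma_n)=O_p(n^{-1/(2\kappa)})$.

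(b) Let the data be iid normal.
There are such a sequence $\gamma_n$ and a constant $c>0$ for which, when $n$ is large, every estimator $\hat r$ satisfies
\[
\max_{\gamma\in\{\gamma_0,\gamma_n\}}P_\gamma\big(\|\hat r-r(\gamma)\|\ge cn^{-1/(2\kappa)}\big)\ge1/4.
\]
\end{proposition}

We call $n^{-1/(2\kappa)}$ the optimal rate in this local minimax sense.
To compute orders, we start from Cox's idea of replacing parameters by covariances.

\begin{reparameterization}\label{reparam}
Let $\rho$ collect the distinct entries in the first $m$ rows of $\Omega(\gamma)-\Omega_0$.
Let $d_j=\phi_j(\gamma_0)-\phi_j(\gamma)$, $d=(d_1,\dots,d_p)'$, and $D=\diag(d)$.
Then $\gamma\mapsto(\rho,d)$ is an analytic change of coordinates that sends $\gamma_0$ to zero.
\end{reparameterization}

Let $M(d)=\Gamma_0+D$, and let $\delta(d)$ be its $(m+1)$th largest singular value.
Section A.1 verifies Reparameterization \ref{reparam} and shows that
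\begin{equation}\label{reduce}
\|\Omega(\gamma)-\Omega_0\|\asymp\|\rho\|+\delta(d).
\end{equation}

\textbf{Remarks.} \textbf{2.1.}
By (\ref{reduce}), the model is locally identified if and only if $\rank M(d)>m$ for all small $d\ne0$.
It has order $\kappa\ge1$ if $\delta(d)\ge c\|d\|^\kappa$ near zero and $\delta(d(\tau))=O(\tau^\kappa)$ along some curve with $\|d(\tau)\|\asymp\tau$.
It is globally identified if $\rank M(d)>m$ for all $d\neq0$.

\textbf{2.2.}
Local identification and the order of the model are unaffected by rescaling variables.
They are also unaffected by deleting variables with $\lambda_j=0$, which add only a diagonal block to $M(d)$.
\qed

\section{Two Sets of Anchors}

Suppose $I$ and $J$ are disjoint anchor sets, and let $R$ contain the remaining variables, if any.
Choose the basis of the factors so that $\Lambda_I=I_m$, and index the factors by $I$.
Let $L=\Lambda_J$.
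The $(I,J)$ block of $M(d)$ is $\Sigma L'$, which is nonsingular and does not involve $d$.
Its Schur complement, with rows $(J,R)$ and columns $(I,R)$, is
\begin{equation}\label{F}
F(d)=\begin{bmatrix}-\big(LD_I+D_J(L')\inv+D_J(L')\inv KD_I\big)&-D_J(\Lambda_RL\inv)'\\-\Lambda_RD_I&D_R\end{bmatrix},
\end{equation}
where $D_S$ is the diagonal block of $D$ indexed by $S$.
Up to sign, the entries of the upper left block are
\[
f_{ij}(d)=a_{ij}d_i+b_{ij}d_j+c_{ij}d_id_j,\qquad i\in I,\ j\in J,
\]
where $a_{ij}=L_{ji}$, $b_{ij}=(L\inv)_{ij}$, and $c_{ij}=(KL\inv)_{ij}$.
Each equation $f_{ij}=0$ involves only two variables, and it is linear in their reciprocals.

We say that $i\in I$ and $j\in J$ are \emph{linked} if $a_{ij}b_{ij}\ne0$.
A \emph{cluster} is a connected component of the resulting graph on $I\cup J$.
A variable $i\in I$ is \emph{pinned} if column $i$ of $\Lambda_R$ is nonzero, or if $a_{ij}\ne0=b_{ij}$ for some $j$.
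A variable $j\in J$ is pinned if column $j$ of $\Lambda_RL\inv$ is nonzero, or if $b_{ij}\ne0=a_{ij}$ for some $i$.
To each cluster $C$ we attach a linear system in $(u_k)_{k\in C}$:
\begin{equation}\label{system}
a_{ij}u_j+b_{ij}u_i=-c_{ij}\qquad\text{for all }i\in I\cap C,\ j\in J\cap C.
\end{equation}
The cluster is \emph{strong} if it contains a pinned variable or if the coefficient matrix of (\ref{system}) has full column rank.

\begin{proposition}\label{main}
Suppose $\Lambda$ has two disjoint anchor sets.

(a) Near $\gamma_0$ there are analytic coordinates $(\pi,\beta)$, vanishing at $\gamma_0$, with $\beta\in\R^g$ and $0\le g\le m$, such that
\begin{equation}\label{normal}
\|\Omega(\gamma)-\Omega_0\|\asymp\|\pi\|+\sum_{\{k,l\}\in E}|\beta_k\beta_l|.
\end{equation}
Here $E$ is the edge set of a graph on $\{1,\dots,g\}$ in which loops are allowed.

(b) Every scalar analytic function $r$ with nonzero gradient at $\gamma_0$ has order one, has order two, or is not locally identified.
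The same is true of the model.

(c) The error variance $\phi_j$ has order one if $j$ belongs to $R$ or to a strong cluster.
If $j$ belongs to any other cluster, then $\phi_j$ has order two when (\ref{system}) has no solution, and it is not locally identified when (\ref{system}) has a solution.
\end{proposition}

\textbf{Remarks.} \textbf{3.1.}
Part (b) covers free loadings, factor variances, and nonzero signal-to-noise ratios.
It does not require the other parameters to be identified.
Part (c) gives a necessary and sufficient condition for local identification of the model, since by (\ref{reduce}) the model is locally identified exactly when all the $\phi_j$ are.

\textbf{3.2.}
The bound of two has a simple source.
A link makes $d_j$ a function of $d_i$ of the form $t\mapsto t/(\alpha+\zeta t)$, and functions of this form are closed under composition and inversion.
Two paths of links between the same variables therefore give two such functions, however long the paths are.
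If these agree to second order at zero, they are equal.

\textbf{3.3.}
Suppose each factor has two dedicated measurements, so that $p=2m$ and $L=I_m$.
The clusters are then the pairs of measurements, and there are no loops.
The proof shows that distinct $k$ and $l$ are joined in $E$ exactly when $K_{kl}\ne0$.
Thus every graph without loops occurs in (\ref{normal}).
The identified set is locally a union of coordinate subspaces, one for each independent set of the graph.

\textbf{3.4.}
Nonsingular off-diagonal blocks have been used to solve for error variances since \citet{Albert1944}; see also \citet{AR1956} and \citet{DSS2007}.
The classical argument corresponds to the block $D_R$ in (\ref{F}).
Proposition \ref{main} comes from the remaining blocks.
\qed

\section{Three Factors}

For a set of variables $S$, let $m(S)=m-\rank\Lambda_{S^c}$.
This is the number of factors that, in a suitable basis, load only on $S$.
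Call $S$ \emph{thin} if it is nonempty and $|S|\le2m(S)$.
Call it \emph{small} if $|S|\le4$.
For any $m$, a small thin set rules out local identification.
This is essentially the necessary condition of \citet{AR1956}, and Lemma \ref{thin} proves the local version.
We may therefore restrict attention to models without one.

\begin{proposition}\label{three}
Suppose there is no small thin set.

(a) If $m\le2$, the model is globally identified and has order one.

(b) If $m=3$, the model has order one unless $\Lambda$ has exactly six nonzero rows and there is a symmetric matrix $Q\ne0$ with $\lambda_j'Q\lambda_j=0$ for all $j$.

(c) In the exceptional case in (b), $Q$ is unique up to scale.
If $\tr(Q\Sigma\inv)\ne0$, the model is globally identified and has order two.
If $\tr(Q\Sigma\inv)=0$, it is not locally identified.
\end{proposition}

\textbf{Remarks.} \textbf{4.1.}
Part (a) restates, for comparison, the situation in \citet{AR1956} and \citet{Cox2022}.
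Parts (b) and (c) locate its failure with three factors.
The loadings must be six points on a conic.

\textbf{4.2.}
A pattern of zeros can put the loadings on a conic.
Consider a general factor and two group factors with three measurements each.
For example, let the rows of $\Lambda$ be, in some order,
\[
(1,1,0),\quad(1,2,0),\quad(1,3,0),\quad(1,0,1),\quad(1,0,2),\quad(1,0,3).
\]
The zeros are true but are not imposed in estimation.
There is no small thin set, and $\lambda_{j2}\lambda_{j3}=0$ for every $j$.
Hence the model is globally identified with optimal rate $n^{-1/4}$ whenever $K_{23}\ne0$, that is, whenever the group factors have a nonzero partial correlation given the general factor.
No value of $\Sigma$ gives the rate $n^{-1/2}$.
That identification fails for this pattern when the factors are uncorrelated is known; see \citet{Mplus2021}.
\qed

\section{Four Factors}

With three factors, local identification implies that there are two disjoint anchor sets.
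With four factors it does not, and one further family of models appears.
Index the factors by $0,\dots,3$.
For $q=(q_0,q_1)$, let
\[
h_K(q)=(K_{02}-K_{11})q_0^2+(K_{03}-K_{12})q_0q_1+(K_{13}-K_{22})q_1^2.
\]

\begin{proposition}\label{four}
Let $m=4$, and suppose $\Lambda$ does not have two disjoint anchor sets.
The model is locally identified if and only if the variables can be rescaled, and a basis of the factors chosen, so that

(i) the nonzero rows of $\Lambda$ are seven rows $(1,x_j,x_j^2,x_j^3)$ with distinct $x_j$, and

(ii) the quadratic form $h_K$ is positive definite or negative definite.

\noindent In that case the model has order two.
Consequently, every locally identified model with at most four factors has order one or two.
\end{proposition}

\textbf{Remarks.} \textbf{5.1.}
Propositions \ref{main}--\ref{four} together decide local identification of the model, and give its order, at every parameter value with $m\le4$.

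\textbf{5.2.}
Take $p=7$, the loadings in (i), and $\Sigma=I_4$.
Then $h_K(q)=-q_0^2-q_1^2$.
This model has 29 parameters and 28 moments, yet it is locally identified at an interior point of the parameter space.
Thus the usual comparison of parameters with moments is not a necessary condition at every point.
\qed

\section{Five or More Factors}

\begin{proposition}\label{five}
(a) Let $m=5$ and $p=9$, and let the rows of $\Lambda$ be $(1,x_j,\dots,x_j^4)$ with distinct $x_j$.
Index the factors by $0,\dots,4$, and let $Z$ have ones in positions $(1,4)$ and $(4,1)$ and zeros elsewhere.
Let $\Sigma\inv=c\Lambda'\Lambda+Z$, where $c$ is large enough that this matrix is positive definite.
For any $\Phi$, the model is globally identified and has order three.

(b) For every $m\ge5$, some globally identified model with $m$ factors has order three.

(c) For every integer $s\ge1$ and every $m\ge14s$, some globally identified model with $m$ factors has order $2^s$.
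\end{proposition}

\textbf{Remarks.} \textbf{6.1.}
In (a), any five variables form an anchor set, so there are two anchor sets with only one variable in common.
The example therefore shows both that Proposition \ref{main} needs disjointness and that the last statement of Proposition \ref{four} stops at four factors.

\textbf{6.2.}
Part (c) builds repeated squaring into the model, which is the usual source of large exponents in polynomial inequalities; see \citet{Kollar1999}.
To remove unwanted equations, it uses a free diagonal entry to free an off-diagonal one, as \citet{TVX2022} do.
We have not optimized the constant 14.
\qed

\section{Conclusion}

Identification guarantees the rate $n^{-1/2}$ only with one or two factors.
Local identification guarantees a rate no worse than $n^{-1/4}$ with up to four factors, and with any number of factors if there are two disjoint anchor sets.
Without such a condition, no single polynomial rate holds for all identified models.
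These results are local to a fixed parameter value, and they do not replace identification-robust inference.
Two questions remain open.
One is the exact worst order for each $m\ge5$.
The other is whether the order can be bounded in terms of the smallest overlap of two anchor sets alone.

\appendix
\section{Proofs}

\subsection{Preliminaries}

\emph{Reparameterization \ref{reparam} and (\ref{reduce}).}
We have $\Omega(\gamma)-\Omega_0=\Gamma(\gamma)-M(d)$.
Hence $(\rho,d)$ is an invertible affine function of the error variances and the distinct entries in the first $m$ rows of $\Gamma(\gamma)$.
Under the normalization, the leading block of those rows is the covariance matrix of the factors, and multiplying by its inverse recovers the loadings.
This verifies the reparameterization.

Take any $m\times m$ submatrix that is nonsingular in $\Gamma_0$.
For small $d$, block elimination turns $M(d)$ into the direct sum of that submatrix and its Schur complement.
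The matrices that perform the elimination are bounded, as are their inverses.
So the norm of the Schur complement is $\asymp\delta(d)$.
In particular, $\|F(d)\|\asymp\delta(d)$.

Since $\Gamma(\gamma)$ has rank $m$, the norm of $\Gamma(\gamma)-M(d)$ is at least a constant times $\|\rho\|+\delta(d)$.
Conversely, the first $m$ rows and columns of the two matrices differ by $O(\|\rho\|)$.
The Schur complements of their leading blocks are $0$ and $O(\delta(d))$.
So their remaining blocks differ by $O(\|\rho\|+\delta(d))$.
This proves (\ref{reduce}).

\medskip
\emph{An expansion.}
Let the columns of $N$ be a basis of the null space of $\Lambda'$, and let $P$ satisfy $P'\Lambda=I_m$.
The same elimination, applied to $[P,N]'M(d)[P,N]$, gives $\delta(d)\asymp\|G(d)\|$, where
\begin{equation}\label{G}
\begin{split}
G(d)&=N'DN-N'DP(\Sigma+P'DP)\inv P'DN\\
&=N'DN-(P'DN)'K(P'DN)+O(\|d\|^3).
\end{split}
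\end{equation}
Let $\nu_j'$ be the $j$th row of $N$, so that $N'DN=\sum_jd_j\nu_j\nu_j'$.
By (\ref{G}), the model has order one if and only if the matrices $\nu_j\nu_j'$ are linearly independent.

The linear relations among $\{\nu_j:j\in S\}$ are the vectors in the column space of $\Lambda$ that are supported on $S$.
They form a space of dimension $m(S)$.
So if there is no small thin set, then no two of the $\nu_j$ are linearly dependent and no four lie in a two-dimensional subspace.
(The $\nu_j$ are the Gale transform of the $\lambda_j$; see \citet{EP2000} for the classical geometry that reappears below.)

\begin{lemma}\label{rank}
Let $d$ have support $S$, and let the columns of $U$ be a basis of the null space of $\Lambda_{S^c}$.
Then
\[
\rank M(d)=m+|S|-2m(S)+\rank\big(U'(K+\Lambda_S'D_S\inv\Lambda_S)U\big).
\]
In particular, if $d\ne0$ and $\rank M(d)\le m$, then $S$ is thin.
\end{lemma}

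\begin{proof}
We compute the rank of $\left[\begin{smallmatrix}D&\Lambda\\\Lambda'&-K\end{smallmatrix}\right]$ in two ways.
Eliminating $-K$ gives $m+\rank M(d)$.
Eliminating $D_S$ gives $|S|$ plus the rank of $\left[\begin{smallmatrix}0&\Lambda_{S^c}\\\Lambda_{S^c}'&-A\end{smallmatrix}\right]$, where $A=K+\Lambda_S'D_S\inv\Lambda_S$.
In bases that reduce $\Lambda_{S^c}$ to an identity block bordered by zeros, the last rank is seen to be $2\rank\Lambda_{S^c}+\rank(U'AU)$.
\end{proof}

We use the base-packing theorem of \citet{Edmonds1965} in the following form.
A finite family of vectors in $\R^m$ contains two disjoint bases if and only if, for every subfamily $S$, $|S|$ is at least twice the codimension of the span of the vectors outside $S$.
Thus there are two disjoint anchor sets if and only if $|S|\ge2m(S)$ for all $S$.

\begin{lemma}\label{thin}
If there is a small thin set, the model is not locally identified.
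If there is none, then every thin set has $|S|\ge6$, and every set with $|S|<2m(S)$ has $|S|\ge7$.
\end{lemma}

\begin{proof}
Removing one element from $S$ lowers $m(S)$ by at most one.
So if $2\le|S|<2m(S)$, removing an element leaves a thin set.
A thin set of size five satisfies this strict inequality and therefore contains a small thin set.
This gives both parts of the second statement.

For the first statement, let $S$ be a thin set of least size.
If $|S|=1$, Lemma \ref{rank} gives $\rank M(d)\le m$ for every $d$ supported on $S$.
Otherwise $(|S|,m(S))$ is $(2,1)$ or $(4,2)$.
Let $z_j=U'\lambda_j\in\R^{m(S)}$ for $j\in S$.
Any $m(S)$ of these vectors are independent, since otherwise removing them from $S$ would leave a smaller thin set.
Hence any $|S|-1$ of the matrices $z_jz_j'$ form a basis of the symmetric $m(S)\times m(S)$ matrices, a space of dimension one or three.
The solutions of $U'KU+\sum_{j\in S}u_jz_jz_j'=0$ therefore form a line whose direction has no zero entry.
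Let $u$ go to infinity along this line, and put $d_j=1/u_j$ on $S$ and $d_j=0$ elsewhere.
Then $d\to0$, and $\rank M(d)=m$ by Lemma \ref{rank}.
\end{proof}

\subsection{Proof of Proposition \ref{rates}}

(a) The objective is $O_p(1)$ at $\gamma_n$, and hence at $\hat\gamma_n$.
So $\Omega(\hat\gamma_n)-\Omega_0=O_p(n^{-1/2})$.
Apply Definition \ref{def} to both $\hat\gamma_n$ and $\gamma_n$.

(b) We use Le Cam's two-point argument.
Let $\gamma_n$ attain $\mu_B(c_0n^{-1/2})$.
The Kullback--Leibler divergence between the samples under $\gamma_n$ and $\gamma_0$ is at most a constant times $c_0^2$.
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.
Under one of the two values, any estimator then errs by at least $\mu_B(c_0n^{-1/2})/2$ with probability at least $1/4$.
\qed

\subsection{Proof of Proposition \ref{main}}

(a) Work in the ring of analytic functions near $d=0$, where a unit is a function that does not vanish at zero.
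Two finite lists that generate the same ideal have comparable norms near zero.
We simplify the list of entries of $F$.

In each cluster $C$, choose a root and a spanning tree of links.
The equations in (\ref{system}) that belong to the tree are equivalent to
\[
u_j=\alpha_ju_{\mathrm{root}}+\zeta_j\qquad\text{for }j\in C,
\]
for constants $\alpha_j\ne0$ and $\zeta_j$.
Let $t_C=d_{\mathrm{root}}$, and for the other $j\in C$ let
\begin{equation}\label{y}
y_j=d_j-\frac{t_C}{\alpha_j+\zeta_jt_C}.
\end{equation}
Then $y$, the $t_C$, and $(d_k)_{k\in R}$ are analytic coordinates for $d$.
At $y=0$, for $i\in I\cap C$ and $j\in J\cap C$,
\begin{equation}\label{within}
f_{ij}=\frac{t_C(A_{ij}+B_{ij}t_C)}{(\alpha_i+\zeta_it_C)(\alpha_j+\zeta_jt_C)},
\end{equation}
where $A_{ij}=a_{ij}\alpha_j+b_{ij}\alpha_i$ and $B_{ij}=a_{ij}\zeta_j+b_{ij}\zeta_i+c_{ij}$.

On the trees, $A_{ij}=B_{ij}=0$.
So the vector of the $f_{ij}$ that belong to the trees equals $Hy$, for a square analytic matrix $H$.
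When the variables are ordered outward from the roots, $H(0)$ is triangular with nonzero diagonal.
These $f_{ij}$ therefore generate the same ideal as the $y_j$, and we may set $y=0$ in all other entries of $F$.
Each $d_j$ with $j\in C$ then becomes a unit times $t_C$.
A pair in different clusters is not linked, so it either pins one of its variables or has $a_{ij}=b_{ij}=0$.
Up to units, the nonzero entries that remain are thus:
\begin{itemize}
\item $d_k$ for $k\in R$;
\item $t_C$, if $C$ has a pinned variable or a pair with $A_{ij}\ne0$;
\item $t_C^2$, if $C$ has a pair with $A_{ij}=0\ne B_{ij}$;
\item $t_Ct_{C'}$ for $C\ne C'$, if some pair with one variable in each cluster has $a_{ij}=b_{ij}=0\ne c_{ij}$.
\end{itemize}

The coefficient matrix of (\ref{system}) has full column rank exactly when some $A_{ij}\ne0$.
So the second case occurs exactly for the strong clusters.
Let $\pi$ consist of $\rho$, $y$, $(d_k)_{k\in R}$, and the $t_C$ of the strong clusters.
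Let $\beta$ consist of the other $t_C$, and let $E$ record the quadratic entries that involve only $\beta$.
The other quadratic entries are multiples of coordinates of $\pi$.
Now (\ref{normal}) follows from (\ref{reduce}).
Since $\sum_ia_{ij}b_{ij}=(LL\inv)_{jj}=1$, every $j\in J$ has a link.
Every cluster therefore meets $I$, so $g\le m$.

\medskip
(b) Let $\eta=\|\Omega(\gamma)-\Omega_0\|$.
Call $\beta_k$ \emph{looped} if $\{k,k\}\in E$, in which case $\beta_k=O(\eta^{1/2})$.
Expand $r-r(\gamma_0)$ as a power series in $(\pi,\beta)$.
Call a monomial \emph{negligible} if it is divisible by a coordinate of $\pi$, by $\beta_k\beta_l$ with $\{k,l\}\in E$, or by a product of two looped coordinates.
There are finitely many such divisors and each is $O(\eta)$.
So the negligible terms sum to $O(\eta)$.
Any other monomial contains at most one looped coordinate, to the first power, and no edge joins two distinct coordinates in it.
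There are three cases.

First, suppose the series contains a non-negligible monomial with no looped coordinate.
On the coordinate subspace spanned by the variables of that monomial, $\eta=0$ and $r$ is not constant.
So $r$ is not locally identified.

Second, suppose there are non-negligible monomials and each contains a looped coordinate.
Then $r-r(\gamma_0)=O(\eta^{1/2})$.
Choose one such monomial, with looped coordinate $\beta_k$ and other coordinates $\tilde\beta$, and set all remaining coordinates to zero.
On this subspace, $\eta\asymp\beta_k^2$ and $r-r(\gamma_0)=\beta_k\psi(\tilde\beta)+O(\beta_k^2)$, where $\psi$ is analytic and not identically zero.
Given $B$, fix $\tilde\beta$ with $\psi(\tilde\beta)\ne0$, small enough that the point with $\beta_k=0$ is interior to $B$.
Letting $\beta_k\to0$ gives $\mu_B(\eta)\ge c\eta^{1/2}$.
So $r$ has order two.

Third, suppose every monomial is negligible.
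Then $\mu_B(\eta)=O(\eta)$, and moving along the gradient of $r$ gives $\mu_B(\eta)\ge c\eta$.
So $r$ has order one.

The statement about the model follows by applying this to each coordinate of $\gamma$.

\medskip
(c) If $j$ is in $R$ or in a strong cluster, then $d_j=O(\|\pi\|)$.
In any other cluster, all $A_{ij}$ vanish.
So (\ref{system}) has a solution if and only if all $B_{ij}$ vanish, that is, if and only if $t_C$ is not looped.
By (\ref{y}), $d_j$ falls in the first case above when $t_C$ is not looped, and in the second when it is.
\qed

\subsection{Proof of Proposition \ref{three}}

Suppose first that there is no thin set.
The model is globally identified by Lemma \ref{rank}.
For any $k$ and any $S$ not containing $k$, we have $|S|\ge2m(S\cup\{k\})$.
By Edmonds' theorem, there are two disjoint anchor sets that avoid $k$.
Proposition \ref{main}(c) shows that every $\phi_k$ has order one, and by (\ref{reduce}) so does the model.
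By Lemma \ref{thin}, this covers $m\le2$.

Now let $m=3$, and suppose $S$ is thin.
By Lemma \ref{thin}, $|S|=6$ and $m(S)=3$.
The rows outside $S$ are zero.
We delete them, which by Lemma \ref{rank} does not affect the global statement either.
Since there is no small thin set, no two of the six $\lambda_j$ are dependent and no four lie in a plane.
The same is true of the six $\nu_j\in\R^3$.

Five points of the projective plane, no four of them collinear, impose independent conditions on conics.
Indeed, each is missed by some pair of lines through the other four.
So any five of the $\lambda_j\lambda_j'$ are independent, as are any five of the $\nu_j\nu_j'$.
In particular, $Q$ is unique up to scale.

Suppose $N'DN=0$ with $d\ne0$.
Then $D$ is nonsingular.
The column space of $DN$ lies in that of $\Lambda$, and the two are equal by dimension.
So $\Lambda'D\inv\Lambda=0$.
The same argument applies with $N$ and $\Lambda$ exchanged.
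Hence the order fails to be one exactly when the six $\lambda_j\lambda_j'$ are dependent.
The symmetric $3\times3$ matrices have dimension six, so this happens exactly when $Q$ exists.
This proves (b).

For (c), Lemma \ref{rank} shows that $d\ne0$ gives $\rank M(d)\le3$ exactly when all $d_j$ are nonzero and $u_j=1/d_j$ solves
\[
K+\textstyle\sum_ju_j\lambda_j\lambda_j'=0.
\]
The span of the $\lambda_j\lambda_j'$ is the orthogonal complement of $Q$.
If $\tr(QK)=0$, the solutions form a line whose direction has no zero entry.
Letting $u$ go to infinity shows that the model is not locally identified.
If $\tr(QK)\ne0$, there is no solution, so the model is globally identified.
It has two disjoint anchor sets by Lemma \ref{thin} and Edmonds' theorem.
Its order is not one, so it is two by Proposition \ref{main}(b).
\qed

\subsection{Vandermonde Loadings}

Let $m\in\{4,5\}$ and $p=2m-1$, and let $\lambda_j=(1,x_j,\dots,x_j^{m-1})'$ with distinct $x_j$.
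Index factors from zero.
A matrix is Hankel if its $(k,l)$ entry depends only on $k+l$.
The map $u\mapsto\Lambda'\diag(u)\Lambda$ is a bijection from $\R^p$ onto the $m\times m$ Hankel matrices.

Let $w_j=\prod_{k\ne j}(x_j-x_k)\inv$.
Lagrange interpolation gives $\sum_jw_jx_j^k=0$ for $0\le k\le p-2$.
So we may take $\nu_j=w_j(1,x_j,\dots,x_j^{m-2})'$.
Then $d\mapsto N'DN$ maps onto the $(m-1)\times(m-1)$ Hankel matrices, and its kernel has dimension two.
The kernel consists of the vectors $d(q)$ with
\[
d_j(q)=(q_0+q_1x_j)/w_j.
\]
For $d=d(q)$ we have $DN=\Lambda T_q$, where $T_q$ is the $m\times(m-1)$ matrix that multiplies a polynomial by $q_0+q_1x$.
Thus $P'DN=T_q$.

Let $\Pi$ be the orthogonal projection onto the Hankel matrices, and let $e=\Pi G(d)$.
Define $q$ by requiring that $d(q)$ be the orthogonal projection of $d$ onto the kernel.
By the inverse function theorem, $(e,q)$ are analytic coordinates for $d$, and
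\begin{equation}\label{dq}
d=d(q)+O(\|e\|+\|q\|^2).
\end{equation}
Let $\bar G(q)$ be the value of $G$ at the point with coordinates $(0,q)$.
Since $N'DN$ is always Hankel, (\ref{G}) gives
\begin{equation}\label{LS}
\delta(d)\asymp\|e\|+\|\bar G(q)\|,\qquad\bar G(q)=-(\mathrm{Id}-\Pi)(T_q'KT_q)+O(\|q\|^3).
\end{equation}

\subsection{Proof of Proposition \ref{four}}

\emph{Step 1: local identification implies (i).}
By Edmonds' theorem, some $S$ has $|S|<2m(S)\le8$.
By Lemma \ref{thin}, $|S|=7$ and $m(S)=4$.
The rows outside $S$ are zero, and we delete them.
Then $\nu_j\in\R^3$.
If the $\nu_j\nu_j'$ spanned the symmetric matrices, $G$ would be a submersion from $\R^7$ to $\R^6$ at zero.
Its zero set would be a curve, contrary to local identification.
So the seven $\nu_j$ lie on a conic.

The real points of a singular conic lie on two lines, one of which would contain four of the $\nu_j$.
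Hence the conic is nonsingular.
After changing the basis that defines $N$, its points are the multiples of $(a^2,ab,b^2)'$ for $(a,b)\in\R^2$.
A linear change of $(a,b)$ makes both coordinates nonzero at all seven points.
So each $\nu_j$ is a nonzero multiple of $(1,x_j,x_j^2)'$, with distinct nonzero $x_j$.
Rescale the variables so that the multiples are the $w_j$ of Section A.5.
The column space of $\Lambda$ is the null space of $N'$, so (i) follows.

\medskip
\emph{Step 2: $h_K$ is nonsingular.}
Assume (i).
The Hankel matrices have codimension one among the symmetric $3\times3$ matrices, and they are defined by equality of entries $(0,2)$ and $(1,1)$.
For $T_q'KT_q$, the difference of these entries is $h_K(q)$.
So $\bar G(q)$ is a fixed nonzero matrix times a scalar of the form $h_K(q)+O(\|q\|^3)$.

If $h_K$ is definite, (\ref{LS}) gives $\delta(d)\asymp\|e\|+\|q\|^2$, and the order is two.
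If $h_K$ takes both signs, so does the scalar on every small circle around $q=0$.
It then vanishes somewhere on each circle, and the model is not locally identified.

\medskip
\emph{Step 3: $h_K$ is singular.}
It remains to exclude this case for the representation found in Step 1.
Replacing each $x_j$ by $1/x_j$ amounts to rescaling the variables and reversing the order of the factors, which exchanges $q_0$ and $q_1$ in $h_K$.
So we may assume that $h_K(q)=c(q_0+\xi q_1)^2$ for real $c$ and $\xi$.
Let $v=(1,\xi,\xi^2,\xi^3)'$ and $\dot v=(0,1,2\xi,3\xi^2)'$.
Direct calculation gives $h_{\dot v\dot v'}(q)=-(q_0+\xi q_1)^2$.
A symmetric $4\times4$ matrix $A$ is Hankel exactly when $h_A\equiv0$.
So $K+c\dot v\dot v'=\Lambda'\diag(u^0)\Lambda$ for some $u^0$.

Let $\ell_j$ be the Lagrange basis polynomials of the seven nodes.
Interpolation is exact up to degree six, so
\[
vv'=\Lambda'\diag(\ell_j(\xi))\Lambda,\qquad v\dot v'+\dot vv'=\Lambda'\diag(\dot\ell_j(\xi))\Lambda,
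\]
where $\dot\ell_j$ is the derivative of $\ell_j$.
If $c\ne0$, put $u_j=-u_j^0-c(\tau^2\ell_j(\xi)+\tau\dot\ell_j(\xi))$.
Then
\[
K+\Lambda'\diag(u)\Lambda=-c(\tau v+\dot v)(\tau v+\dot v)'.
\]
The roots of $\ell_j$ are simple, so every $|u_j|\to\infty$ as $\tau\to\infty$.
If $c=0$, take $\xi$ different from all the nodes and put $u_j=-u_j^0+\tau\ell_j(\xi)$.
Then $K+\Lambda'\diag(u)\Lambda=\tau vv'$, and again every $|u_j|\to\infty$.
In both cases $d_j=1/u_j$ tends to zero, and Lemma \ref{rank} gives $\rank M(d)=4+7-8+1=4$.
So the model is not locally identified.

The last statement of the proposition now follows from Propositions \ref{main} and \ref{three}.
\qed

\subsection{Proof of Proposition \ref{five}}

(a) We use two identities.
First, $K-Z$ is Hankel, and so is $T_q'(K-Z)T_q$.
Therefore
\begin{equation}\label{q1}
(T_q'KT_q)_{03}-(T_q'KT_q)_{12}=(T_q'ZT_q)_{03}-(T_q'ZT_q)_{12}=q_1^2.
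\end{equation}
Second, expanding both sides shows that, for all $y\in\R^5$,
\begin{equation}\label{syz}
\begin{split}
(y_1y_4-y_2y_3)^2={}&y_2y_4(y_0y_4-2y_1y_3+y_2^2)\\
&-y_4^2(y_0y_2-y_1^2)-y_2^2(y_2y_4-y_3^2).
\end{split}
\end{equation}
When $D$ is nonsingular, let $A=K+\Lambda'D\inv\Lambda$.
Since $A-Z$ is Hankel,
\begin{equation}\label{Arel}
A_{14}-A_{23}=1,\qquad A_{04}-2A_{13}+A_{22}=A_{02}-A_{11}=A_{24}-A_{33}=0.
\end{equation}

\emph{Global identification.}
Suppose $d\ne0$ has support $S$ and $\rank M(d)\le5$.
Here $m(S)=\max(0,|S|-4)$, so Lemma \ref{rank} gives $|S|\ge8$.
If $S$ omits only the variable $k$, we may take $U=T_q$ with $q=(-x_k,1)$.
The lemma then says that $T_q'KT_q=-T_q'\Lambda_S'D_S\inv\Lambda_ST_q$.
The right side is Hankel, which contradicts (\ref{q1}).
If $|S|=9$, the lemma says that $A=\pm yy'$ for some $y$.
Then (\ref{syz}) and (\ref{Arel}) give $1=0$.

\emph{A slow curve.}
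Take $e=0$ and $q=(\tau,0)$, so that $\|d\|\asymp\tau$.
Then $T_q'KT_q$ is $\tau^2$ times the leading $4\times4$ block of $K$, which is Hankel.
By (\ref{LS}), $\delta(d)=O(\tau^3)$.

\emph{No slower sequence.}
Suppose that $\tau=\|d\|\to0$ and $\delta(d)=o(\tau^3)$ along some sequence of nonzero $d$.
By (\ref{LS}) and (\ref{q1}), $e=o(\tau^3)$ and $q_1^2=O(\tau^3)$.
By (\ref{dq}), $d_j=q_0/w_j+o(\tau)$.
Hence $|d_j|\asymp\tau$ for all $j$, and $\|A\|=O(1/\tau)$.

There is a four-dimensional space of vectors $z\in\R^9$ with $\|M(d)z\|\le\delta(d)\|z\|$.
For such $z$, let $b=\Sigma\Lambda'z$.
Then $\Lambda b=M(d)z-Dz$, so $\|b\|\ge c_1\tau\|z\|$ for a constant $c_1>0$.
Moreover,
\[
Ab=\Lambda'z+\Lambda'D\inv(M(d)z-Dz)=\Lambda'D\inv M(d)z.
\]
Thus $\|Ab\|=O(\delta(d)/\tau^2)\|b\|=o(\tau)\|b\|$, uniformly on a four-dimensional subspace of $\R^5$.
It follows that $A=\pm yy'+o(\tau)$ with $\|y\|^2=O(1/\tau)$.
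By (\ref{Arel}), the left side of (\ref{syz}) tends to one, while the right side is $O(1/\tau)\,o(\tau)=o(1)$.
This contradiction shows that $\delta(d)$ is at least a constant times $\|d\|^3$ near zero.
By Remark 2.1, the order is three.

\medskip
(b) Given a globally identified model of order $\kappa$, add a factor that is uncorrelated with the others.
Add three variables with loading one on that factor and zero on the others, and use one of them for the normalization.
The new $M(d)$ is block diagonal, and near zero its $\delta$ is the larger of those of the two blocks.
The new block has order one by Proposition \ref{three}(a), so the order is still $\kappa$.
If $\Omega(\gamma)=\Omega_0$, then $M(d)=\Gamma(\gamma)$ is positive definite on the normalizing variables.
Each block therefore has at least its original rank, and so exactly that rank.
Global identification of the two blocks gives $d=0$.
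Thus we can add factors one at a time, starting from (a).

\medskip
(c) By the argument for (b), it suffices to use at most $14s$ factors.
Let $I$ index the $m$ normalizing variables, and let $R$ index $4s$ further variables.
The Schur complement of the leading block of $M(d)$ is
\begin{equation}\label{X}
D_R+\Lambda_RX\Lambda_R',\qquad X=\Sigma-\Sigma(\Sigma+D_I)\inv\Sigma=D_I(I_m+KD_I)\inv.
\end{equation}

Take $K$ block diagonal.
It has $s$ \emph{core} blocks equal to $\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$, and an identity block for some \emph{auxiliary} factors described below.
Let $a_k$ and $b_k$ be the entries of $d$ for the two normalizing variables of core block $k$.
The corresponding block of $X$ is
\[
\frac1{\Delta_k}\begin{bmatrix}a_k(1+2b_k)&a_kb_k\\a_kb_k&b_k(1+2a_k)\end{bmatrix},\qquad\Delta_k=(1+2a_k)(1+2b_k)-a_kb_k.
\]

Let $\mathbf e_k$ and $\mathbf f_k$ be the unit vectors of the two factors in core block $k$.
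Set $\mathbf e_{s+1}=0$, $a_{s+1}=b_{s+1}=0$, and $\Delta_{s+1}=1$.
Arrange the variables in $R$ into $2s$ \emph{couples}, with core loadings
\[
(\mathbf e_k+\mathbf f_k,\ \mathbf e_k-\mathbf f_k)\quad\text{and}\quad(\mathbf e_k+\mathbf e_{k+1},\ \mathbf f_k-\mathbf e_{k+1}),\qquad k\in\{1,\dots,s\}.
\]
Whenever two variables in $R$ load on a common core block and are not a couple, introduce one auxiliary factor.
It has loading one on those two variables and on its own normalizing variable, and zero elsewhere.
At most three couples load on each core block, so there are at most $12s$ auxiliary factors.
Hence $m\le14s$.

The entries of (\ref{X}) that belong to the couples are
\begin{equation}\label{chain}
\frac{a_k-b_k}{\Delta_k}\qquad\text{and}\qquad\frac{a_kb_k}{\Delta_k}-\frac{a_{k+1}(1+2b_{k+1})}{\Delta_{k+1}},\qquad k\in\{1,\dots,s\}.
\end{equation}
The entry that belongs to auxiliary factor $i$ is $d_i/(1+d_i)$ plus an analytic function of $(a,b)$ that vanishes at zero.
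The other off-diagonal entries are zero.
The diagonal entry for $j\in R$ is $d_j$ plus an analytic function of $D_I$ that vanishes at zero.

Suppose $\Omega(\gamma)=\Omega_0$.
Then $\Sigma+D_I$ is positive definite, so no denominator vanishes, and (\ref{X}) is zero.
By (\ref{chain}), $a_k=b_k$ for all $k$ and $a_s=0$.
Working backward gives $a=b=0$, and then $d=0$.
So the model is globally identified.

Near zero, the norm of (\ref{X}) is $\asymp\delta(d)$.
Let $\eta_k=|a_k|+|b_k|$.
By (\ref{chain}), $\eta_k^2=O(\delta(d)+\eta_{k+1})$, where $\eta_{s+1}=0$.
Backward induction gives $\eta_k=O(\delta(d)^{1/2^s})$ for all $k$.
The remaining entries of (\ref{X}) then give $\|d\|=O(\delta(d)^{1/2^s})$.

Conversely, set $a_1=b_1=\tau$.
For $k<s$, the implicit function theorem gives $a_{k+1}=b_{k+1}\asymp a_k^2$ for which the second expression in (\ref{chain}) is zero.
Choose the remaining coordinates of $d$ to make the auxiliary and diagonal entries zero.
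Then $\|d\|\asymp\tau$, and the only nonzero entries of (\ref{X}) equal $a_sb_s/\Delta_s\asymp\tau^{2^s}$.
By Remark 2.1, the order is $2^s$.
\qed

\end{document}
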